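\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\LARGE Minimax Learning by Moving Objects under Arbitrary\\[1mm] Non-Stationarity and Dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An object moves through a domain, takes measurements along its route and trains an extreme learning machine with $p$ hidden neurons. We determine how well it can learn the best fit to the whole space-time field when the field is only assumed to have bounded second moments. On every travel network the minimax excess risk after $T$ steps, in the worst case over hidden layers and site weights, equals $\min(1,\ell_p/T)$ up to absolute constants. Here $\ell_p$ is the largest duration of an optimal travelling salesman tour through $p$ sites. For classification with VC dimension $p$ the risk is the square root of this quantity. For each individual hidden layer we characterize the risk by a convex functional of H\"older maps into Hilbert space, up to a factor $\log^2(2D)$ and an additive term $D/T$, where $D$ is the diameter. A strategy attaining this functional is computed by semidefinite programming. Lastly, we find the exact nonparametric rates as a function of the speed. Under long memory they contain the known rates for fixed and for random design as extreme cases.
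\end{abstract}

\textit{Keywords:} Dependence, extreme learning machine, long memory, minimax risk, mobile sensing, non-stationarity, randomized design, travelling salesman

\section{Introduction}

Cars, drones and wearable sensors increasingly fit models to data which they collect while they move. A typical task is to map long-term average air pollution from a vehicle, see \cite{Messier,Blanco}. The vehicle is in one place at a time while the field keeps changing. Variation in time is therefore easily mistaken for variation in space, and a single trajectory gives little opportunity to check a model for the dependence.

Steland \cite{Steland} formulated supervised learning by such an object for extreme learning machines (ELMs), that is, for neural networks with $p$ random features and a trained output layer, \cite{Huang}. For a given trajectory he bounds the squared error of least squares by $O(p/T)$. His errors are non-stationary but weakly dependent, and the Gram matrices are assumed to be uniformly well conditioned. The last assumption fails for standard random features as $p$ grows, as shown in \cite{BGG}, where a theory for i.i.d.\ data is developed. This leaves the basic question open. What can a moving object learn if the dependence and the non-stationarity are unrestricted, and how should it move?

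We answer this question for an object which controls its route. No mixing, stationarity, correct specification or condition on the Gram matrix is used. The first result is that the number $p$ in the classical rate $p/T$ has to be replaced by the time $\ell_p$ needed to tour $p$ sites. For an object of speed $v$ in the unit cube of dimension $q$ the rate becomes
\[
 \frac pT+\frac{p^{1-1/q}}{vT}.
\]
The second result is instance-wise. It gives the minimax risk for each network, hidden layer and horizon, up to the factor and the additive term stated in the abstract. A single convex duality yields both the route and a nearly least favourable environment, which is a Gaussian factor model. The third result gives the nonparametric rates. All lower bounds hold for routes which adapt to the data and for arbitrary estimators. All upper bounds use routes drawn in advance and linear estimators.

Earlier work treats either the dependence or the travel constraint. Randomization protects against model violations when the design is unconstrained, see \cite{Wu}. With an i.i.d.\ design, dependent errors affect a regression essentially only through the overall mean, see Efromovich \cite{Efromovich} and Yang \cite{Yang}. Such designs require the object to jump across the domain in one step. Designs with travel constraints are studied in \cite{Suryan,Mutny} for a static field observed with uncorrelated noise. Travelling salesman tours are used for routing in \cite{Suryan,Pinto,Chen}, within specified stochastic models. To our knowledge no minimax theory was available for both difficulties together. Ideas borrowed for the proofs are credited where they are used.

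Section~\ref{S2} sets up the learning problem and Section~\ref{S3} states the assumption on the environment. The results are given in Section~\ref{S4} and proved in Section~\ref{S5}.

\section{Problem Setup and Learning under Non-Stationarity}\label{S2}

Let $S$ be a finite set of at least two sites. The travel times form an integer-valued metric $d$ on $S$ with diameter $D$. Examples are the shortest-path metric of a road network, and $d(s,r)=\lceil\|s-r\|/v\rceil$ on a subset of $[0,1]^q$. No constant below depends on $|S|$, so the discretization may be arbitrarily fine.

The environment is a real random field $Y_t(s)$, $t=1,\dots,T$, $s\in S$. At time $t$ the object is either in transit or observes $Y_t(s_t)$ at one site $s_t$. A \emph{route} must satisfy
\begin{equation}\label{route}
 d(s_t,s_{t'})\le|t-t'|\qquad\text{for all observation times }t,t'.
\end{equation}
A \emph{strategy} chooses a route step by step, using past observations and a random seed, and then outputs an estimate. It is \emph{non-adaptive} if the route depends on the seed only.

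\subsection{Extreme learning machines}

Each site has known inputs $z(s)$, such as its coordinates or map data. An ELM with activation function $g$ computes the features
\[
 x_j(s)=g(b_j+w_j^\top z(s)),\qquad j=1,\dots,p,
\]
and combines them linearly. We condition on the hidden weights and use only the span $V$ of the features. Deep networks, dependent weights and ordinary linear regression are therefore covered as well.

\subsection{The target and the minimax risk}

Let $\pi$ be a known probability distribution on $S$ which weights the sites. Write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and the norm of $L^2(\pi)$. As in \cite[Section~2.2]{Steland}, non-stationarity is handled by averaging the least squares criterion over time. We also average over all sites, visited or not:
\[
 Q(f)=\frac1T\sum_{t=1}^T\sum_s\pi(s)\,(Y_t(s)-f(s))^2,\qquad f\in V.
\]
Let the entries of the vector $\varphi(s)$ form an orthonormal basis of $V$ in $L^2(\pi)$. For a vector-valued function $\nu$ on $S$ write $\nu f=\sum_s\nu(s)f(s)$. The minimizer of $Q$ is $\varphi^\top\beta_T$, where
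\[
 \beta_T=\nu_0\bar Y,\qquad \nu_0(s)=\pi(s)\varphi(s),\qquad \bar Y=\frac1T\sum_{t=1}^TY_t .
\]
The excess loss of output weights $\hat\beta$ is $Q(\varphi^\top\hat\beta)-\min_VQ=\|\hat\beta-\beta_T\|^2$. The minimax risk is
\[
 R_T(V,\pi)=\inf_{\text{strategies}}\ \sup_Y\ \E\|\hat\beta-\beta_T\|^2,
\]
with the supremum over the environments of Section~\ref{S3}.

For classification let $|Y_t(s)|\le1$ and let $\mathcal H$ be a class of maps $S\to\{-1,1\}$. The loss of $h$ is $(1-\langle\bar Y,h\rangle_\pi)/2$, which for labels $\pm1$ is the misclassification rate over space and time. We denote by $R_T^{\rm cl}(\mathcal H,\pi)$ the minimax expected excess loss relative to $\mathcal H$.

\section{Model and assumptions}\label{S3}

The field is independent of the seed, and the only assumption on its law is
\begin{equation}\label{A}
 \E\,Y_t(s)^2\le1\qquad\text{for all }t,s.
\end{equation}
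Trends, cycles, change points, long memory and arbitrary bounded deterministic arrays are allowed. After rescaling, so is the nonlinear factor model of \cite{Steland} with a bounded mean.

If $Y_t(s)=\varphi(s)^\top\beta+\epsilon_t(s)$, then Bessel's inequality gives $\E\|\beta_T-\beta\|^2\le\max_s\E\,\bar\epsilon(s)^2$. This is $O(1/T)$, uniformly in $p$, for centred errors with uniformly summable autocovariances at each fixed site. Our upper bounds then also apply to $\beta$.

Under (\ref{A}) the object has to randomize. Indeed, run a deterministic strategy on zero data. Put $Y=0$ on the resulting route, and either $Y=1$ or $Y=-1$ everywhere else. The two fields give the same data, so the risk is at least $(1-\max_s\pi(s))^2$ for every $T$ if $V$ contains the constants.

\section{Minimax results}\label{S4}

Except in Theorem~\ref{T3} and its proof, $c$ and $C$ denote positive absolute constants.

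\subsection{The travelling salesman law}

For $A\subset S$ let ${\rm TSP}(A)$ be the length of a shortest closed tour through $A$, and put
\[
 \ell_p=\max_{|A|\le p}{\rm TSP}(A).
\]
Note that $\ell_p\ge2D$ for $p\ge2$.

\begin{theorem}[Worst case over hidden layers]\label{T1}
Let $(S,d)$ be arbitrary, $p\ge2$ and $T\ge1$.
\begin{itemize}
\item[(i)] For every $\pi$, every $V$ of dimension at most $p$ and every $\mathcal H$ of VC dimension at most $p$,
\[
 R_T(V,\pi)\le\min\Big(1,\frac{132\,\ell_p}T\Big),\qquad
 R_T^{\rm cl}(\mathcal H,\pi)\le C\min\Big(1,\frac{\ell_p}T\Big)^{1/2}.
\]
These bounds are attained with one non-adaptive random route which does not depend on $V$ or $\mathcal H$.
\item[(ii)] There are a set $A$ of at most $p$ sites and a distribution $\pi$ on $A$ such that
\[
 R_T(V,\pi)\ge c\min\Big(1,\frac{\ell_p}T\Big),\qquad
 R_T^{\rm cl}(\mathcal H,\pi)\ge c\min\Big(1,\frac{\ell_p}T\Big)^{1/2},
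\]
whenever $V|_A=\R^A$ and $\mathcal H$ shatters $A$, respectively. This holds already for the supremum over deterministic fields with $|Y|\le1$.
\end{itemize}
\end{theorem}

If all travel times equal one and $|S|\ge p$, then $\ell_p=p$ and the i.i.d.\ rates reappear. On a fine grid in $[0,1]^q$ with speed $v$, the classical estimate for Euclidean tours \cite{Few} gives $\ell_p\asymp p+p^{1-1/q}/v$, with constants depending on $q$. Hence the rate $p/T$ survives arbitrary dependence if the speed is at least of order $p^{-1/q}$.

\begin{remark}
The rank condition in (ii) is typical for ELMs. Suppose that the inputs are distinct, $g$ is real analytic and not a polynomial, and the hidden weights have a joint density. By universal approximation, \cite[Th.~3.1]{Pinkus}, the determinant of $(x_j(s))_{s\in A,\,j\le|A|}$ is not identically zero as a function of the weights. Being analytic, it is nonzero almost surely.
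\end{remark}

\subsection{Instance-optimal routes}

A given hidden layer may be much easier than the worst one. For $\nu:S\to\R^p$, where now $p=\dim V$, we introduce two norms. Let $\|\cdot\|_F$ be the Frobenius norm. Call a map $G$ from $S$ to matrices with $p$ columns and any fixed number of rows \emph{admissible} if
\begin{equation}\label{adm}
 \|G(s)\|_F^2\le D,\qquad\|G(s)-G(r)\|_F^2\le d(s,r)\qquad\text{for all }s,r.
\end{equation}
Put
\[
 \|\nu\|_d=\sup_{G\text{ admissible}}\sum_s\|G(s)\nu(s)\|,\qquad
 \|\nu\|_\circ=\sup_{\|G_0\|_F\le1}\sum_s\|G_0\nu(s)\|,
\]
and
\[
 \Psi_T(V,\pi)=\min_\nu\Big(\|\nu_0-\nu\|_\circ+\frac{\|\nu\|_d}{\sqrt T}\Big)^2 .
\]
The first term measures the bias from estimating $\nu\bar Y$ instead of $\nu_0\bar Y$. The second measures the standard deviation caused by the limited mobility.

\begin{theorem}[Every hidden layer]\label{T2}
For all $(S,d)$, $\pi$, $V$ and $T$,
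\[
 \frac{\Psi_T(V,\pi)}{20\log_2^2(2D)}-\frac DT\ \le\ R_T(V,\pi)\ \le\ C\,\Psi_T(V,\pi).
\]
The upper bound is attained by a non-adaptive random route and a linear estimator. Both are obtained from a semidefinite program of size polynomial in $|S|$ and $p$.
\end{theorem}

The theorem is in the spirit of Elfving's theorem on optimal design \cite{Elfving}, with the total variation norm of $\nu$ replaced by $\|\nu\|_d$. It does not resolve risks of order $D\log^2(2D)/T$ or smaller.

As an example, suppose that some $\pi$-reversible Markov chain with steps of length at most one has spectral gap $\gamma$. Let $\bar G$ be the $\pi$-mean of an admissible $G$. The Poincar\'e inequality gives $\sum_s\pi(s)\|G(s)-\bar G\|_F^2\le1/(2\gamma)$. Hence $\|\nu_0\|_d\le\sqrt D+\sqrt{p/(2\gamma)}$ and $R_T\le C(D+p/\gamma)/T$. On an expander the diameter thus enters only additively.

\begin{remark}
The squared logarithm cannot be improved. Let $S$ be the cycle of length $n$, $\pi$ uniform and $V=\R^S$. Theorem~\ref{T1} gives $R_T\le132n/T$. Here $\nu_0(s)=e_s/\sqrt n$, with the unit vectors $e_s$. Take for $G(s)$ the row vector with entries $c\log\{n/(1+d(s,r))\}$, $r\in S$. It is admissible for small $c$, because $\sum_{j\le k}\log^2(k/j)\le Ck$ and $\sum_{j>k}(k/j)^2\le k$. Therefore $\|\nu_0\|_d\ge c\sqrt n\log n$. For large $T$ the minimum is attained at $\nu=\nu_0$, so $\Psi_T\ge c\,n\log^2(n)/T$.
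\end{remark}

Interaction between the object and its environment is one of the motivations in \cite{Steland}. Say that the environment \emph{reacts with delay $\Delta$} if $Y_t$ is a function of its own randomness and of the motion of the object up to time $t-\Delta$, and (\ref{A}) holds.

\begin{corollary}\label{Cor}
The upper bounds for regression in Theorems~\ref{T1} and~\ref{T2} remain valid for all environments which react with delay $7D$.
\end{corollary}

\subsection{Nonparametric rates and long memory}

Now let $S=[0,1]^q$ and $d(s,r)=\lceil\|s-r\|/v\rceil$ with $v\le1$. Put $L=vT$, the length which the object can travel. Let $\mathcal B$ be the unit ball of the Sobolev space $H^m(S)$ for an integer $m>q/2$, and use squared $L^2$ loss. We consider two problems.
\begin{itemize}
\item[$(P_0)$] The field satisfies (\ref{A}) and $\bar Y\in\mathcal B$ almost surely. The target is $\bar Y$.
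\item[$(P_\alpha)$] Here $0<\alpha<1$ and $Y_t(s)=\theta(s)+\epsilon_t(s)$. The target is $\theta\in\mathcal B$. The errors are centred and satisfy $|\E\,\epsilon_t(s)\epsilon_{t'}(r)|\le(1+|t-t'|)^{-\alpha}$.
\end{itemize}

\begin{theorem}[Rates as a function of the speed]\label{T3}
There is $L_0=L_0(m,q)$ such that, for $L_0\le L\le T$, the minimax risk is of exact order
\[
 T^{-\frac{2m}{2m+q}}+L^{-\frac{2m}{2m+q-1}}\qquad\text{in }(P_0),
\]
and
\[
 T^{-\frac{2m}{2m+q}}+(T^\alpha L^{1-\alpha})^{-\frac{2m}{2m+q-1+\alpha}}+L^{-\frac{2m}{q-1}}+T^{-\alpha}\qquad\text{in }(P_\alpha).
\]
The third term is omitted if $q=1$. The constants depend only on $m$, $q$ and $\alpha$.
\end{theorem}

In $(P_0)$ the i.i.d.\ rate is attainable if and only if $v$ is at least of order $T^{-1/(2m+q)}$, which is one bandwidth per time step. In $(P_\alpha)$, the case $q=1$, $L=L_0$ gives the fixed-design rate $T^{-2m\alpha/(2m+\alpha)}$ of \cite{HallHart,Wang}. The case $L=T$ gives the random-design rate $T^{-2m/(2m+q)}+T^{-\alpha}$ of \cite{Efromovich,Yang}. By orthogonal projection of the estimator, the rates are attained by any ELM whose span approximates $\mathcal B$ to the same order.

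\section{Proofs}\label{S5}

We put $Y_t=0$ for $t\notin\{1,\dots,T\}$. Observations scheduled for such times are not made.

The random routes are assembled from \emph{sorties}, which are random routes on the times $0,\dots,D-1$. They are started by a hard-core thinning of Mat\'ern type. Let $B_k$, $k\in\Z$, be i.i.d.\ Bernoulli variables with mean $\lambda=1/(4D)$, and put
\[
 I_k=B_k\prod_{i=1}^{2D-1}(1-B_{k-i}),\qquad \kappa=\E I_k\in\Big[\frac1{8D},\frac1{4D}\Big].
\]
Draw i.i.d.\ sorties indexed by $k\in\Z$, independently of $(B_k)$, and start the $k$th at time $k$ if $I_k=1$. Starting times are at least $2D$ apart. This leaves more than $D$ steps between sorties, so (\ref{route}) holds.

\begin{lemma}\label{L1}
Let $Z_k$ be independent square integrable random vectors, independent of $(I_k)$, of which all but finitely many vanish. Then
\[
 \E\Big\|\frac1\kappa\sum_kI_kZ_k-\sum_k\E Z_k\Big\|^2\le16D\sum_k\E\|Z_k\|^2 .
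\]
\end{lemma}

\begin{proof}
The covariance of $I_k$ and $I_{k'}$ is $-\kappa^2$ if $0<|k-k'|<2D$, and zero if $|k-k'|\ge2D$. Thus the covariance matrix has norm at most $\kappa+4D\kappa^2\le2\kappa$. The sums $\sum I_k(Z_k-\E Z_k)$ and $\sum(I_k-\kappa)\E Z_k$ are orthogonal. Their second moments are at most $\kappa\sum\E\|Z_k-\E Z_k\|^2$ and $2\kappa\sum\|\E Z_k\|^2$. Divide by $\kappa^2$.
\end{proof}

The next standard fact deals with adaptive routes.

\begin{lemma}\label{L2}
Let $Y$ be a linear function of a standard Gaussian vector $\xi$, and run any strategy. Call a vector $\eta$ invisible if adding it to $\xi$ changes no value $Y_t(s_t)$ on the realized route. Given the seed and the data, $\xi$ is Gaussian, and for fixed vectors $a_i$ and invisible vectors $\eta_i$, not all zero,
\[
 \sum_i\Var(a_i^\top\xi\mid\text{seed, data})\ge\frac{(\sum_ia_i^\top\eta_i)^2}{\sum_i\|\eta_i\|^2}.
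\]
\end{lemma}

\begin{proof}
Given the seed and the past, each observation is a fixed linear functional of $\xi$. By induction on $t$, the conditional law is Gaussian and its covariance is the orthogonal projection $\Pi$ onto the invisible vectors. The left side equals $\sum\|\Pi a_i\|^2$. Since $a_i^\top\eta_i=(\Pi a_i)^\top\eta_i$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{T1} (i)}

The estimator $\hat\beta=0$ has risk at most one, and so has every classifier. The other bounds come from stratified sampling along a tour.

\emph{The timetable.} Choose $\min(p,|S|)$ centres successively, each as far as possible from the earlier ones. Let $\varrho$ be the largest distance of a site from the set of centres. If $\varrho>0$, there are $p$ centres at mutual distances at least $\varrho$. In any case $p\varrho\le\ell_p$.

Partition $S$ into cells by assigning each site to a nearest centre. If a cell has mass $a$, split the restriction of $\pi$ to it into $\lceil pa\rceil$ equal measures. This gives at most $2p$ strata $\pi_j$, with masses $a_j\le1/p$ and $\sum_j\pi_j=\pi$. Order them along a shortest tour of the centres. Put $\tau_1=0$, and let $\tau_{j+1}-\tau_j$ be $2\varrho$ plus the distance between the centres of strata $j$ and $j+1$. Then $\tau_j\le4p\varrho+\ell_p\le5\ell_p$. Visiting an arbitrary site of stratum $j$ at time $\tau_j$, for each $j$, satisfies (\ref{route}). In particular, equal times occur only with equal sites.

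Cut the timetable into $n=\lfloor5\ell_p/D\rfloor+1$ pieces. Stratum $j$ belongs to piece $\lfloor\tau_j/D\rfloor$ and has offset $o_j=\tau_j\bmod D$. Note that $nD\le5.5\,\ell_p$. The $k$th sortie picks a uniformly random piece $P_k$. For each $j\in P_k$ it visits an independent site $s_{kj}\sim\pi_j/a_j$ at offset $o_j$. Weighting by inverse probabilities, define the signed measure
\[
 \hat\mu=\frac n{\kappa T}\sum_kI_k\sum_{j\in P_k}a_j\,Y_{k+o_j}(s_{kj})\,\delta_{s_{kj}} .
\]

\emph{The error from sampling the times.} Let $\mathcal G$ be generated by $Y$, $(I_k)$ and $(P_k)$. Given $\mathcal G$, the terms of $\hat\mu$ are independent, and the mean of $\hat\mu$ has the $\pi$-density
\[
 \tilde Y=\frac1{\kappa T}\sum_kI_kZ_k,\qquad Z_k=n\sum_{j\in P_k}\frac{\pi_j}\pi\,Y_{k+o_j}.
\]
We have $\sum_k\E(Z_k\mid Y)=T\bar Y$. Since $\sum_j\pi_j/\pi=1$, Jensen's inequality gives
\[
 \|Z_k\|_\pi^2\le n^2\sum_{j\in P_k}\sum_s\pi_j(s)Y_{k+o_j}(s)^2,
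\]
and hence $\sum_k\E\|Z_k\|_\pi^2\le nT$. Lemma~\ref{L1}, applied given $Y$, yields
\begin{equation}\label{time}
 \E\|\tilde Y-\bar Y\|_\pi^2\le16nD/T .
\end{equation}

\emph{Regression.} Put $\hat\beta=\int\varphi\,d\hat\mu$, so that $\E(\hat\beta\mid\mathcal G)=\nu_0\tilde Y$. By conditional independence and (\ref{A}),
\[
 \E\|\hat\beta-\nu_0\tilde Y\|^2\le\Big(\frac n{\kappa T}\Big)^2\frac{\kappa T}n\sum_ja_j\sum_s\pi_j(s)\|\varphi(s)\|^2\le\frac n{\kappa T}\le\frac{8nD}T,
\]
where we used $a_j\le1/p$ and $\sum_s\pi(s)\|\varphi(s)\|^2\le p$. Together with (\ref{time}) and Bessel's inequality this gives $\E\|\hat\beta-\beta_T\|^2\le24nD/T\le132\,\ell_p/T$.

\emph{Classification.} Let $\hat h$ maximize $\int h\,d\hat\mu$ over $\mathcal H$. Its excess loss is at most
\begin{equation}\label{cl}
 \|\tilde Y-\bar Y\|_\pi+\sup_{h\in\mathcal H}\Big|\int h\,d\hat\mu-\langle\tilde Y,h\rangle_\pi\Big| .
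\end{equation}
For independent sites $s_i$ and functions $y_i$ bounded by constants $M_i$,
\[
 \E\sup_{h\in\mathcal H}\Big|\sum_i\{y_i(s_i)h(s_i)-\E\,y_i(s_i)h(s_i)\}\Big|\le C\Big(p\sum_iM_i^2\Big)^{1/2}.
\]
This is the usual consequence of symmetrization, Dudley's inequality and the covering bound for VC classes, which holds for every probability measure, see \cite[Section~8.3]{Vershynin}. We apply it given $\mathcal G$, with $M_{kj}=na_j/(\kappa T)$ for the observations actually made. Then $\E\sum M_{kj}^2\le n/(p\kappa T)$. So both terms in (\ref{cl}) have expectation at most $C(\ell_p/T)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{T1} (ii)}

It suffices to treat classification. Indeed, if $V|_A=\R^A$, the excess loss of $\hat f$ is $\|\hat f-\bar Y\|_\pi^2$. The classifier $h=\operatorname{sign}\hat f$ has excess loss $\frac12\sum_s\pi(s)(|\bar Y|-h\bar Y)(s)\le\|\hat f-\bar Y\|_\pi$.

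\emph{The weights.} We choose $\pi$ and $\eta$ such that the sites observed within any $D$ consecutive times have total mass at most $\eta$.

Suppose first that $\ell_p\ge2^{12}D$. Let $A$ attain $\ell_p$ and take a minimum spanning tree of $A$, with root $o$. Its length $M$ is at least $\ell_p/2$. Following Bird's cost allocation \cite{Bird}, let $M\pi(s)$ be the length of the edge from $s$ to its parent, and $\pi(o)=0$. For $A'\subset A$, replacing the parent edges of $A'$ by any spanning tree of $A'\cup\{o\}$ leaves the graph connected. By minimality, $M\pi(A')$ is at most the length of that tree. If $A'$ is observed within $D$ consecutive times, there is such a tree of length at most $2D$. So we may take $\eta=4D/\ell_p\le2^{-10}$.

If $\ell_p<2^{12}D$, let $\pi$ be uniform on two sites at distance $D$, and take $\eta=1/2$.

\emph{The prior.} Let $D'=\min(D,T)$ and let $K$ be the largest odd integer not exceeding $T/D'$. Then $KD'\ge T/3$. Fix $\delta\in[0,1/2]$. Independently for each site draw a fair sign $\sigma$ and, given $\sigma$, i.i.d.\ signs $\xi_1,\dots,\xi_K$ with mean $\delta\sigma$. At that site the field equals $\xi_b$ on the $b$th block of $D'$ times, and zero after time $KD'$.

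Let $N=N(s)$ be the number of blocks in which the site $s$ is observed. Then $\sum_s\pi(s)N(s)\le\eta K$. Fix a site, let $h$ be the label which the strategy outputs there, and write
\[
 \sum_b\xi_b=\sum_b(\xi_b-\delta\sigma)+K\delta\sigma .
\]
Given $\sigma$, the seed and the data, the unobserved terms of the sum on the right have mean zero. Its observed terms form a martingale, so their sum has second moment at most $\E N$.

By the chain rule, the Kullback--Leibler divergence between the laws of seed and data under $\sigma=1$ and $\sigma=-1$ is
\[
 \E(N\mid\sigma=1)\,\delta\log\frac{1+\delta}{1-\delta}\le6\delta^2\,\E N .
\]
Pinsker's inequality gives $\E(h\sigma)\le2\delta\sqrt{\E N}$. Hence $\E(h\sum_b\xi_b)\le(1+2K\delta^2)\sqrt{\E N}$. Averaging over $\pi$ and using Jensen's inequality, the expected excess loss is at least
\begin{equation}\label{bayes}
 \frac1{6K}\Big\{\E\Big|\sum_{b=1}^K\xi_b\Big|-(1+2K\delta^2)\sqrt{\eta K}\Big\}.
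\end{equation}

In the first case take $\delta=\frac18\min\{1,(\eta K)^{-1/2}\}$. Then $\E|\sum\xi_b|\ge K\delta$, whereas
\[
 2K\delta^2\sqrt{\eta K}\le K\delta/4,\qquad\sqrt{\eta K}\le8\sqrt\eta\,K\delta\le K\delta/4 .
\]
So (\ref{bayes}) is at least $\delta/12$. This suffices, since $\eta K\le\max(1,4T/\ell_p)$.

In the second case take $\delta=0$. For $K=2j+1$, Wallis' inequality gives $\E|\sum\xi_b|=K4^{-j}\binom{2j}j\ge\frac34\sqrt K$. As $\frac34>2^{-1/2}$, the bound (\ref{bayes}) is at least $cK^{-1/2}\ge c\min(1,D/T)^{1/2}$, and $D>2^{-12}\ell_p$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{T2}}

Fix $\nu\ne0$. Let $\mathcal C$ be the set of positive semidefinite $S\times S$ matrices with diagonal at most one. Every $\Gamma\in\mathcal C$ has the form $\Gamma(s,r)=U(s)^\top U(r)$ with $\|U(s)\|\le1$. Taking $\Gamma=\E\,\bar Y\bar Y^\top$ shows that
\begin{equation}\label{bias}
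 \E\|(\nu_0-\nu)\bar Y\|^2=\Big\|\sum_sU(s)(\nu_0-\nu)(s)^\top\Big\|_F^2\le\|\nu_0-\nu\|_\circ^2 .
\end{equation}
The same bound covers $\nu=0$. It remains to estimate $\nu\bar Y$ with mean squared error $C\|\nu\|_d^2/T$.

Put $\bar d=\max(d,1)$. Let $\mathcal X$ be the set of symmetric arrays $\chi(s,r)\ge0$ with $\sum_{s,r}\chi(s,r)\bar d(s,r)=1$. Define the quadratic form
\[
 \mathcal E_\chi(u)=u^\top M_\chi u=\sum_{s,r}\chi(s,r)\Big\{(u(s)-u(r))^2+\frac{\bar d(s,r)}D\,u(s)^2\Big\},
\]
and extend it to matrix-valued $u$ by summing over the entries. For strictly positive $\chi$ put
\[
 \Phi(\chi,\Gamma)=\sum_{s,r}M_\chi^{-1}(s,r)\,\Gamma(s,r)\,\nu(s)^\top\nu(r),\qquad\Phi(\chi)=\max_{\Gamma\in\mathcal C}\Phi(\chi,\Gamma).
\]
The next lemma adapts the duality between conductances and Hilbert space embeddings known from \cite{Sun,Naor}.

\begin{lemma}\label{L3}
We have $\inf\Phi(\chi)\le\|\nu\|_d^2$, where the infimum is over strictly positive $\chi\in\mathcal X$.
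\end{lemma}

\begin{proof}
We use the minimax theorem for continuous convex-concave functions on a product of convex sets one of which is compact, \cite{Sion}. Since $\Phi$ is convex in $\chi$ and linear in $\Gamma$, it suffices to treat a fixed $\Gamma$, with vectors $U(s)$ as above. Then
\[
 \Phi(\chi,\Gamma)=\sup_G\Big\{2\sum_sU(s)^\top G(s)\nu(s)-\mathcal E_\chi(G)\Big\},
\]
where $G$ runs over all matrix-valued maps. This formula extends $\Phi$ to $\mathcal X$. The infimum is unchanged, since $\Phi((1-\varepsilon)\chi+\varepsilon\chi',\Gamma)\le\Phi(\chi,\Gamma)/(1-\varepsilon)$.

Let $|G|$ be the least $a\ge0$ such that $G$ is $a$ times an admissible map. Concentrating $\chi$ on one diagonal entry or on one symmetric pair shows that $\max_\chi\mathcal E_\chi(G)\ge|G|^2$. A second application of the minimax theorem gives
\[
 \min_{\chi\in\mathcal X}\Phi(\chi,\Gamma)\le\sup_G\{2|G|\,\|\nu\|_d-|G|^2\}\le\|\nu\|_d^2 .\qedhere
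\]
\end{proof}

\emph{The route.} Fix a strictly positive $\chi$ with $\Phi(\chi)\le2\|\nu\|_d^2$, and put $\chi(s)=\sum_r\chi(s,r)$. After arriving at $s$, a walker chooses its next site $r$ with probability $\chi(s,r)/\chi(s)$. It arrives there after $k=\bar d(s,r)$ or $k=2\bar d(s,r)$ steps, each with probability $1/2$. The random delay prevents resonance with periodic fields.

The states $(s,r,k,j)$, where $0\le j<k$ is the elapsed time, form a Markov chain with invariant probabilities $\chi(s,r)/3$. In its stationary version, an arrival at $s$ occurs at any given time with probability $2\chi(s)/3$. A sortie consists of the arrivals of this stationary walk during $D$ consecutive times. Put
\[
 Z_k=\frac3{2D}\sum_{(j,s)}\frac{\nu(s)}{\chi(s)}\,Y_{k+j}(s),\qquad\hat\beta=\frac1{\kappa T}\sum_kI_kZ_k,
\]
where $(j,s)$ runs over the offsets and sites of the $k$th sortie. Then $\sum_k\E(Z_k\mid Y)=T\nu\bar Y$. By Lemma~\ref{L1} it suffices to prove
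\begin{equation}\label{goal}
 \sum_k\E\|Z_k\|^2\le CT\,\Phi(\chi)/D .
\end{equation}

\emph{Reduction to a resolvent.} We use a space-time version of the $H^{-1}$ variance bound of Kipnis and Varadhan \cite{KV}. Fix $Y$ and a coordinate $i$, and put $f(t,s)=\nu_i(s)Y_t(s)/\chi(s)$. Let $X_t=\frac32f(t,s)$ if the stationary walk arrives at $s$ at time $t$, and $X_t=0$ if there is no arrival. By stationarity,
\[
 \sum_k\E Z_{k,i}^2=\frac1D\sum_{t,t'}\Big(1-\frac{|t-t'|}D\Big)_+\E X_tX_{t'}\le\frac{17}D\sum_{t,t'}z^{|t-t'|}\,\E X_tX_{t'},\qquad z=1-\lambda .
\]
To see the inequality, put $x=\sin^2(\omega/2)$. The Fourier transform of the first kernel at $\omega$ is at most $\min\{D,1/(Dx)\}$. That of the second is at least $\lambda/(\lambda^2+4x)$, and $\lambda^2D+4/D\le17\lambda$.

Equip functions on $\Z\times S$ with the inner product $\langle f,u\rangle=\sum_{t,s}\chi(s)f(t,s)u(t,s)$, and define
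\[
 \mathcal Ku(t,s)=\sum_r\frac{\chi(s,r)}{2\chi(s)}\sum_{k\in\{\bar d(s,r),\,2\bar d(s,r)\}}z^ku(t+k,r).
\]
Without the factors $z^k$ this is a Markov operator which preserves the underlying measure. Hence $\|\mathcal K\|\le z<1$. Put $u=(1-\mathcal K)^{-1}f$. Summing over successive arrivals gives
\[
 \sum_{t,t'}z^{|t-t'|}\,\E X_tX_{t'}=\frac32\Big\{\langle f,f\rangle+2\sum_{n\ge1}\langle f,\mathcal K^nf\rangle\Big\}\le3\langle f,u\rangle .
\]

\emph{Comparison of quadratic forms.} Let $\Delta_k(s,r)=\sum_t(u(t,s)-u(t+k,r))^2$. By the symmetry of $\chi$,
\[
 \langle u,(1-\mathcal K)u\rangle=\sum_{s,r}\frac{\chi(s,r)}2\sum_{k\in\{\bar d,2\bar d\}}\Big\{\frac{z^k}2\Delta_k(s,r)+(1-z^k)\sum_tu(t,s)^2\Big\}.
\]
For $k\le2D$ we have $z^k\ge1/2$ and $1-z^k\ge k/(8D)$. The chain of points $(t,s)$, $(t+\bar d,r)$, $(t+2\bar d,s)$, $(t,r)$ shows that
\[
 \Delta_0(s,r)\le3\{\Delta_{\bar d}(s,r)+\Delta_{\bar d}(r,s)+\Delta_{2\bar d}(r,s)\}.
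\]
Consequently $\langle u,(1-\mathcal K)u\rangle\ge\frac1{48}\sum_t\mathcal E_\chi(u_t)$, where $u_t=u(t,\cdot)$. With $y_t(s)=\nu_i(s)Y_t(s)$ we obtain
\[
 \langle f,u\rangle=2\langle f,u\rangle-\langle u,(1-\mathcal K)u\rangle\le\sum_t\Big\{2y_t^\top u_t-\frac{\mathcal E_\chi(u_t)}{48}\Big\}\le48\sum_ty_t^\top M_\chi^{-1}y_t .
\]
Sum over $i$ and take the expectation over $Y$. Since $\E\,Y_tY_t^\top\in\mathcal C$ for every $t$, the right side becomes at most $48T\Phi(\chi)$. This proves (\ref{goal}).

\emph{Computation.} It suffices to minimize $\|\nu_0-\nu\|_\circ^2+\Phi(\chi)/T$ over $\nu$ and $\chi$. Both $\|\nu_0-\nu\|_\circ^2$ and $\Phi(\chi)$ have the form
\[
 \max_{\Gamma\in\mathcal C}\operatorname{tr}(A\Gamma)=\min\Big\{\sum_sy_s:\ \diag(y)\succeq A\Big\},
\]
with $A=\sum_i(\nu_0-\nu)_i(\nu_0-\nu)_i^\top$ and $A=\sum_i\diag(\nu_i)M_\chi^{-1}\diag(\nu_i)$, respectively. Schur complements turn the constraints into linear matrix inequalities in $(y,\nu,\chi)$. Averaging a solution $\chi$ with a strictly positive array costs at most a factor two. \qed

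\subsection{Proof of the lower bound in Theorem~\ref{T2}}

Since $\Psi_T\le\|\nu_0\|_\circ^2\le1$, we may assume $T\ge D$. We build a Gaussian prior from the dual problem, as is done for fixed designs in \cite{JN}.

\emph{The dual certificate.} The map $\mu\mapsto\min_\nu\{\|\mu-\nu\|_\circ+\|\nu\|_d/\sqrt T\}$ is a norm. By the Hahn--Banach theorem there is $W:S\to\R^p$ with
\[
 \sum_sW(s)^\top\nu_0(s)=\Psi_T^{1/2},\qquad\sum_sW(s)^\top\nu(s)\le\min\{\|\nu\|_\circ,\|\nu\|_d/\sqrt T\}\quad\text{for all }\nu .
\]
Consider the set of maps $s\mapsto G(s)^\top U(s)$ with $G$ admissible and $\|U(s)\|\le1$. It is convex, as one sees by stacking two pairs $(G,U)$ with factors $\sqrt a$ and $\sqrt{1-a}$. It is compact, since by projecting onto the span of the $U(s)$ we may take $|S|$ rows. Its support function is $\|\cdot\|_d$. Hence it contains $\sqrt T\,W$. The same argument applies to $\|\cdot\|_\circ$. We obtain two factorizations
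\begin{equation}\label{fact}
 W(s)=G_0^\top U_0(s)=T^{-1/2}G(s)^\top U(s),
\end{equation}
with $\|G_0\|_F\le1$, $G$ admissible and $\|U_0(s)\|,\|U(s)\|\le1$.

\emph{The environment.} Let $\Lambda=\lfloor\log_2(2D)\rfloor$. For $j=0,\dots,\Lambda-1$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly shorter. Take independent standard Gaussian vectors $\zeta$ and $\zeta_B$, one for each block $B$ of each level, and put
\[
 Y_t(s)=\theta(s)+\epsilon_t(s),\qquad\theta(s)=\frac{U_0(s)^\top\zeta}{\sqrt2},\qquad\epsilon_t(s)=\frac{U(s)^\top\sum_{B\ni t}\zeta_B}{\sqrt{2\Lambda}} .
\]
Then (\ref{A}) holds. All blocks have length at most $D$, so
\begin{equation}\label{avg}
 \E\|\beta_T-\nu_0\theta\|^2\le\max_s\E\,\bar\epsilon(s)^2\le D/T .
\end{equation}

\emph{Invisible directions.} Fix a route. If a block $B$ contains an observation time, let $G_B$ be the value of $G$ at the first site observed in $B$. Put $H_B=G_B$ on the top level. On lower levels put $H_B=G_B-G_{B'}$, where $B'$ is the block of the next level containing $B$. For blocks without observations put $H_B=0$. Then
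\[
 \sum_{B\ni t}H_B=G(s_t)\qquad\text{at every observation time }t .
\]
By (\ref{route}) and (\ref{adm}), $\|H_B\|_F^2\le2^{j+1}$ on level $j$, including the top level. That level has at most $2T/2^j$ blocks. Hence $\sum_B\|H_B\|_F^2\le4T\Lambda$.

For $i=1,\dots,p$, let $\eta_i$ shift $\zeta$ by $G_0e_i$ and each $\zeta_B$ by $-(\Lambda/T)^{1/2}H_Be_i$. By (\ref{fact}) this adds $W_i(s)/\sqrt2$ to $\theta(s)$ and subtracts $W_i(s_t)/\sqrt2$ from $\epsilon_t(s_t)$. So $\eta_i$ is invisible, and
\[
 \sum_i\|\eta_i\|^2\le1+4\Lambda^2\le5\Lambda^2 .
\]
Write the $i$th coordinate of $\nu_0\theta$ as $a_i^\top\xi$, where $\xi=(\zeta,(\zeta_B))$. Then $\sum_ia_i^\top\eta_i=(\Psi_T/2)^{1/2}$. Lemma~\ref{L2} gives $\E\|\hat\beta-\nu_0\theta\|^2\ge\Psi_T/(10\Lambda^2)$ for every strategy. With (\ref{avg}),
\[
 \E\|\hat\beta-\beta_T\|^2\ge\frac12\E\|\hat\beta-\nu_0\theta\|^2-\frac DT\ge\frac{\Psi_T}{20\Lambda^2}-\frac DT .
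\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{Cor}}

Let $\Xi_k$ consist of $B_k$ and the $k$th sortie. Both estimators have the form $T^{-1}\sum_t\omega_tY_t(s_t)$, with $\omega_t=0$ in transit. The pair $(\omega_t,s_t)$ is a function of the $\Xi_k$ with $t-3D<k\le t$. Moreover $\E\,\omega_tf(s_t)=\nu f$ for every fixed $f$, where $\nu=\nu_0$ in Theorem~\ref{T1}.

The object needs to know its next observation at most $D$ steps ahead. So with delay $7D$, the field $Y_t$ depends on the seed only through the $\Xi_k$ with $k\le t-6D$.

Put $A_t=\omega_tY_t(s_t)-\nu Y_t$ and let $t\le t'$. If $t'-t\ge3D$, then $(\omega_{t'},s_{t'})$ is independent of $(A_t,Y_{t'})$, so $\E A_t^\top A_{t'}=0$. If $t'-t<3D$, then $(\omega_t,s_t,\omega_{t'},s_{t'})$ is independent of $(Y_t,Y_{t'})$. Thus $\E\|\sum_tA_t\|^2$ is unchanged if $Y$ is replaced by a field with the same law which is independent of the seed. The bounds proved above apply to that field, and (\ref{bias}) uses only (\ref{A}). The triangle inequality finishes the proof. \qed

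\subsection{Proof of Theorem~\ref{T3}}

We treat both problems together, with $\alpha=0$ in $(P_0)$. Put
\[
 h_*=\max\Big\{T^{-\frac1{2m+q}},\ (T^\alpha L^{1-\alpha})^{-\frac1{2m+q-1+\alpha}},\ L^{-\frac1{q-1}}\Big\},
\]
omitting the last entry if $q=1$. The claimed orders are $h_*^{2m}$ in $(P_0)$ and $h_*^{2m}+T^{-\alpha}$ in $(P_\alpha)$. Note that $h_*\le L^{-1/(2m+q)}$. For $h$ the reciprocal of an integer, cut the cube into $h^{-q}$ cells of side $h$, and put $n=\lceil h/v\rceil$.

\emph{Upper bounds.} Take $h\in[C_1h_*,2C_1h_*]$ with $C_1$ large, which is possible for large $L_0$. Use the regular midpoint grid with $(m+1)^q$ nodes per cell, and let $p=(m+1)^qh^{-q}$. Let $\mathcal I$ denote tensor-product polynomial interpolation on each cell. The Bramble--Hilbert lemma, see \cite[Chapter~4]{BS}, and scaling give
\[
 \|f-\mathcal If\|_{L^2}\le Ch^m\quad(f\in\mathcal B),\qquad\|\mathcal Iy\|_{L^2}^2\le\frac Cp\sum_{\text{nodes }s}y(s)^2 .
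\]
So it suffices to estimate the target at the nodes. They have a closed tour of duration at most $2pn$. By the choice of $h$,
\begin{equation}\label{bal}
 \frac{pn^{1-\alpha}}T\le C\Big(\frac{h^{-q}}T+\frac{h^{1-q-\alpha}}{T^\alpha L^{1-\alpha}}\Big)\le Ch^{2m}.
\end{equation}

In $(P_0)$, apply Theorem~\ref{T1} to the nodes, with $\pi$ uniform and $V=\R^p$. The mean squared error at the nodes is at most $Cpn/T$, and (\ref{bal}) applies.

In $(P_\alpha)$, repeat the tour with period $P=3pn$, and make $n$ consecutive observations at each visit of a node. We have $P/T\le C(h^{-q}/T+h^{1-q}/L)\le1$ if $C_1$ and $L_0$ are large. So $K=\lfloor T/P\rfloor\ge1$ tours are completed. The mean over one visit has variance at most $Cn^{-\alpha}$. The means over two visits which are $k$ tours apart have covariance at most $(kP/2)^{-\alpha}$. The overall mean at a node is therefore unbiased, with variance at most
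\[
 Cn^{-\alpha}/K+C(KP)^{-\alpha}\le C(pn^{1-\alpha}/T+T^{-\alpha}).
\]
Again (\ref{bal}) applies.

\emph{Lower bounds.} In $(P_\alpha)$ take $\theta=\pm T^{-\alpha/2}$, and let $\epsilon_t(s)$ be a single $N(0,T^{-\alpha})$ variable for all $t,s$. This two-point problem has risk at least $cT^{-\alpha}$.

It remains to prove the bound $ch_*^{2m}$. Take $h\in[c_1h_*/2,c_1h_*]$ with $c_1$ small. Fix a smooth $\psi$ with compact support in $(0,1)^q$, $\int\psi=0$ and $\int\psi^2=1$. Let $\psi_i(s)=\psi((s-r_i)/h)$, where $r_i$ is the lower corner of cell $i$. Let $F_t$ be a stationary Gaussian AR(1) process with variance one and coefficient $z=1-1/n$. With independent standard normal $\zeta_i$ and a small constant $a$, put
\[
 \theta=ah^m\sum_i\zeta_i\psi_i,\qquad\epsilon_t(s)=an^{-\alpha/2}F_t,\qquad Y=\theta+\epsilon .
\]
The covariance condition holds because $(1+k)^\alpha n^{-\alpha}z^k\le(1+k/n)e^{-k/n}\le1$. We claim that for every strategy
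\begin{equation}\label{post}
 \sum_i\Var(\zeta_i\mid\text{seed, data})\ge ch^{-q}.
\end{equation}

Extend the realized route to all times so that $\|s_t-s_{t-1}\|\le v$. If $h_*$ equals its third entry, the route meets at most $C(1+L/h)\le h^{-q}/2$ cells. The coefficients of the other cells keep variance one, which proves (\ref{post}).

Otherwise $h$ is at most one of the first two entries. Since $n\ge\max(1,h/v)$, this implies $h^{2m+q}Tn^{\alpha-1}\le1$. The underlying standard Gaussian vector consists of the $\zeta_i$, of $F_1$ and of the innovations $(F_t-zF_{t-1})/\sqrt{1-z^2}$. Let $\eta_i$ shift $\zeta_i$ by one and each $F_t$ by $-h^mn^{\alpha/2}\psi_i(s_t)$. This shift is invisible. The $\psi_i$ are bounded, have disjoint supports and have Lipschitz constant $C/h$. Therefore
\[
 \sum_i\{\psi_i(s_t)-z\psi_i(s_{t-1})\}^2\le C\min(1,v/h)^2+Cn^{-2}\le Cn^{-2}.
\]
Using $1-z^2\ge1/n$ and $n\le T$, we get
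\[
 \sum_i\|\eta_i\|^2\le h^{-q}+Ch^{2m}n^\alpha(1+T/n)\le Ch^{-q}.
\]
Now (\ref{post}) follows from Lemma~\ref{L2}.

The functions $h^{-q/2}\psi_i$ are orthonormal. Both $\theta$ and $\bar Y$ have the coefficients $ah^{m+q/2}\zeta_i$, because $\bar\epsilon$ is constant in space. Let $X$ be the squared error of the estimator in these coefficients, which is a lower bound for its loss. Given seed and data, $X$ is the squared norm of a Gaussian vector. Its conditional mean is at least $ca^2h^{2m}$ by (\ref{post}), and its conditional second moment is at most three times the squared mean. By the Paley--Zygmund inequality, $X\ge ca^2h^{2m}/2$ with probability at least $1/12$.

Finally, $\E\|\theta\|_{H^m}^2$, $\E\|\bar Y\|_{H^m}^2$ and $\E\,Y_t(s)^2$ are at most $Ca^2$. For small $a$, the event $\mathcal A=\{\theta\in\mathcal B,\ \bar Y\in\mathcal B\}$ thus has probability at least $23/24$. It follows that $\E(X1_{\mathcal A})\ge c'h^{2m}$. In $(P_\alpha)$ this expectation is at most the maximal risk over $\theta\in\mathcal B$. In $(P_0)$ it is at most the risk under the conditional law of $Y$ given $\mathcal A$, which satisfies (\ref{A}) for small $a$. \qed

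\begin{thebibliography}{99}

\bibitem{BGG} G.~Ballarin, L.~Gonon, and L.~Grigoryeva. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410, 2026.

\bibitem{Bird} C.~G. Bird. On cost allocation for a spanning tree: a game theoretic approach. \emph{Networks}, 6:335--350, 1976.

\bibitem{Blanco} M.~N. Blanco et al. Design and evaluation of short-term monitoring campaigns for long-term air pollution exposure assessment. \emph{J. Expo. Sci. Environ. Epidemiol.}, 33, 2023.

\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{Chen} Q.~Chen and R.~Al Kontar. The traveling bandit: a framework for Bayesian optimization with movement costs. arXiv:2410.14533, 2024.

\bibitem{Efromovich} S.~Efromovich. How to overcome the curse of long-memory errors. \emph{IEEE Trans. Inform. Theory}, 45:1735--1741, 1999.

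\bibitem{Elfving} G.~Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23:255--262, 1952.

\bibitem{Few} L.~Few. The shortest path and the shortest road through $n$ points. \emph{Mathematika}, 2:141--144, 1955.

\bibitem{HallHart} P.~Hall and J.~D. Hart. Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.}, 36:339--351, 1990.

\bibitem{Huang} G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew. Extreme learning machine: theory and applications. \emph{Neurocomputing}, 70:489--501, 2006.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.}, 46:1603--1629, 2018.

\bibitem{KV} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19, 1986.

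\bibitem{Messier} K.~P. Messier et al. Mapping air pollution with Google Street View cars: efficient approaches with mobile monitoring and land use regression. \emph{Environ. Sci. Technol.}, 52, 2018.

\bibitem{Mutny} M.~Mutn\'y, T.~Janik, and A.~Krause. Active exploration via experiment design in Markov chains. In \emph{AISTATS}, 2023. arXiv:2206.14332.

\bibitem{Naor} A.~Naor. Comparison of metric spectral gaps. \emph{Anal. Geom. Metr. Spaces}, 2:1--52, 2014.

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

\bibitem{Pinto} S.~C. Pinto, S.~B. Andersson, J.~M. Hendrickx, and C.~G. Cassandras. Optimal minimax mobile sensor scheduling over a network. arXiv:2009.11386, 2020.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{Steland} A.~Steland. Consistency of extreme learning machines and regression under non-stationarity and dependence for ML-enhanced moving objects. arXiv:2005.11115, 2020.

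\bibitem{Sun} J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Rev.}, 48:681--699, 2006.

\bibitem{Suryan} V.~Suryan and P.~Tokekar. Learning a spatial field in minimum time with a team of robots. arXiv:1909.01895, 2019.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wang} Y.~Wang. Function estimation via wavelet shrinkage for long-memory data. \emph{Ann. Statist.}, 24:466--484, 1996.

\bibitem{Wu} C.-F. Wu. On the robustness and efficiency of some randomized designs. \emph{Ann. Statist.}, 9:1168--1177, 1981.

\bibitem{Yang} Y.~Yang. Nonparametric regression with dependent errors. \emph{Bernoulli}, 7:633--655, 2001.

\end{thebibliography}

\end{document}
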